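\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\A}{\mathscr{A}}
\newcommand{\Reg}{\mathscr{R}}
\renewcommand{\P}{\mathscr{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the prior information encoded by regularizations based on
nonlinear isotropic diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularizer based on nonlinear isotropic diffusion (NID) sees an image only
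through the magnitudes of its Gaussian-smoothed gradients at finitely many
scales. We ask how much prior information such a regularizer can carry, on a
square with reflecting boundary and with no bound on the number of scales. If
the diffusion functions may change sign, the nonnegative proper Mosco limits of
NID regularizers, up to additive constants, are exactly the weakly sequentially
lower semicontinuous functionals which are invariant under the symmetries of the
square and under grey value shift and inversion. If the scales may be
arbitrarily large, then convex NID regularizers with positive, almost constant
diffusion functions can already be tuned to reconstruct any generic finite
family of images, to any accuracy, from the horizontal, vertical and diagonal
projections in computerized tomography (CT).
\end{abstract}

\section{Introduction}

Image reconstruction is commonly stated as a linear inverse problem,
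\begin{center}\itshape
recover $f\in L_2(\Omega)$ from data $g$ with $\|g-\A f\|_{\Y}\le\delta$,
\end{center}
where $\A$ is a bounded linear operator into a Hilbert space $\Y$. When the
measurements are incomplete, as in computerized tomography (CT) with few views,
$\A$ has a large null space. The component of the reconstruction in this null
space is then decided by the penalty term $\Reg$ of the Tikhonov functional
\begin{equation}\label{eq:tik}
\frac12\|\A f-g\|_{\Y}^2+\Reg(f)+\frac\alpha2\|f\|^2,\qquad\alpha>0 .
\end{equation}
For a class of penalty terms with many free parameters, it is therefore
important to know how much can be imposed on the solution by tuning them.

\subsection{Diffusion meets prior information}

Hahn, Rigaud and Schm\"ahl \cite{HRS} introduced the nonlinear isotropic
diffusion (NID) regularizers
\begin{equation}\label{eq:nid}
\Reg_{NID}(f)=\sum_{i=1}^K\gamma_i\int_\Omega
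p_i\big(|\nabla_{\sigma_i}f|^2\big),\qquad
\nabla_\sigma f=\nabla G_\sigma*f .
\end{equation}
Here $G_\sigma$ is the Gaussian of width $\sigma$, the parameters
$\gamma_i,\sigma_i$ are positive, the $p_i:\R_0^+\to\R_0^+$ are smooth
\textit{penalty functions}, and $\varphi_i=p_i'$ are the
\textit{diffusion functions}. The model extends that of Perona and Malik
\cite{PM}, with the smoothing of Catt\'e et al.\ \cite{CLMC} in the variational
form of Scherzer and Weickert \cite{SW}. Its purpose is to incorporate known
edge magnitudes, and in the simulations of \cite{HRS} the penalty functions are
designed from the grey values of the phantom.

Edge magnitudes seem to be all that \eqref{eq:nid} can know. The integrands
depend neither on the position nor on the direction of the gradient, and only
the histograms of $|\nabla_{\sigma_i}f|$ enter. This leads to the question
studied here:
\begin{center}\itshape
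how much prior information can an NID regularizer carry?
\end{center}

Expressivity has been studied for other classes, see \cite{Hertrich} for an
overview of learned regularizers. The FRAME model \cite{ZWM} rests on the fact
that the marginals of \textit{all} linear filters determine a distribution of
discrete images. Unser and Ducotterd \cite{UD} give universal architectures for
norms, and Shumaylov et al.\ \cite[Theorem 5.2]{Shum} prove that input weakly
convex networks approximate every continuous function on a compact domain.
These results are finite dimensional and use freely chosen filters or weight
matrices. In function spaces, the closest result in spirit is due to
Camar-Eddine and Seppecher \cite{CS}, who determined the Mosco closure of the
linear diffusion functionals in dimension three. Their construction uses
coefficients which vary in space. Neither kind of freedom is present in
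\eqref{eq:nid}, and we know of no earlier result on the expressivity of this
class.

\subsection{Our results}

We work on $\Omega=(0,\pi)^2$ and, as in \cite{CLMC}, extend images by
reflection before smoothing. Writing
\[
f=\sum_{k\in\mathbb N_0^2}\hat f_k\,e_k,\qquad
e_k(x,y)=\cos(k_1x)\cos(k_2y),
\]
this means
\begin{equation}\label{eq:zeta}
G_\sigma*e_k=\zeta^{|k|^2}e_k\qquad\text{with}\quad\zeta=e^{-\sigma^2/2}.
\end{equation}
We denote by $\|\cdot\|$ the norm of $L_2(\Omega)$ and by $\M[\,\cdot\,]$ the
mean value over $\Omega$. Let $\G$ be the group of the sixteen maps
$f\mapsto\pm f\circ S$, where $S$ is an isometry of the square. A functional
$\Reg$ is called \textit{invariant} if $\Reg(Tf+c)=\Reg(f)$ for all $T\in\G$
and $c\in\R$. Every NID regularizer is invariant.

The answer depends on the sign of the diffusion functions. The well-posedness
theory in \cite[Section 2]{HRS} only needs nonnegative bounded penalties,
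whereas the model is introduced there with $\varphi_i>0$. Negative
diffusivities appear for instance in \cite{ZM,GSZ}. We give one result for each
convention.
\begin{itemize}
\item \textit{Diffusion functions of either sign.} Every proper, nonnegative,
weakly sequentially lower semicontinuous, invariant functional is a Mosco limit
of NID regularizers, up to additive constants, and the last two conditions are
necessary (Theorem \ref{thm:closure}). The widths can be taken from any given
interval. The limits include higher order and nonlocal regularizers, as well as
the constraint to lie in any nonempty weakly closed invariant set of images.
\item \textit{Positive diffusion functions.} The preceding statement is then
false. Nevertheless, let finitely many images satisfy an explicit generic
condition on their three lowest cosine coefficients, and let the data determine
the coefficients on the axes and on the diagonal. Then one \textit{convex} NID
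regularizer, with diffusion functions as close to $1$ as desired, reconstructs
all these images to any given accuracy (Theorem \ref{thm:convex}). Here the
widths are unrestricted.
\end{itemize}
Both results are qualitative, in that we give no bound on $K$ or on the weights.
They are proved in Sections \ref{sec:closure} and \ref{sec:convex}, and applied
to CT with four projections in Section \ref{sec:ct}. Two technical proofs are
placed in the appendices.

\section{Closure of the class of NID regularizers}\label{sec:closure}

In this section we fix a nonempty open interval $\Sigma\subset(0,\infty)$. We
denote by $\mathcal F_\Sigma$ the set of all functionals $\Reg_{NID}+c$ with
$c\in\R$, with widths $\sigma_i\in\Sigma$, and with nonnegative penalties
$p_i\in C^\infty(\R_0^+)$ which are constant for large arguments. The constant
$c$ has no effect on the minimizers of \eqref{eq:tik}. Recall that $F_n$
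converges to $\Reg$ in the sense of Mosco \cite{Mosco} if
\begin{enumerate}[label=(M\arabic*)]
\item $\Reg(f)\le\liminf_nF_n(f_n)$ whenever $f_n\rightharpoonup f$;
\item for every $f$ there are $f_n\to f$ with $\limsup_nF_n(f_n)\le\Reg(f)$.
\end{enumerate}

We will impose constraints one after another, each by a functional which is
known to be nonnegative only where the previous constraints hold. The following
lemma merges them into a single functional.

\begin{lemma}\label{lem:chain}
Let $Z_0$ be a compact metric space and $\V\subset C(Z_0)$ a linear subspace.
For $i=1,\dots,n$, let $P_i\in\V$ be nonnegative on $Z_{i-1}$, and put
$Z_i=\{f\in Z_{i-1}:P_i(f)=0\}$. If $\theta:Z_0\to\R$ is upper semicontinuous
and $P\in\V$ satisfies $P>\theta$ on $Z_n$, then there is $\tilde P\in\V$ with
$\tilde P=P$ on $Z_n$ and $\tilde P>\theta$ on $Z_0$.
\end{lemma}
\begin{proof}
The set $\{f\in Z_{n-1}:P(f)\le\theta(f)\}$ is compact. On it, $P_n$ is
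positive and $\theta-P$ is bounded from above. Hence $P+\Lambda P_n>\theta$ on
$Z_{n-1}$ for large $\Lambda$, and this function equals $P$ on $Z_n$. We repeat
the argument with $P_{n-1},\dots,P_1$.
\end{proof}

Let $X_N$ be the span of the $e_k$ with $0<|k|^2\le N$, and let $\Pi_N$ be the
orthogonal projection onto $X_N$. The main step is to build a regularizer with
finitely many wells of prescribed positions and heights.

\begin{proposition}\label{prop:wells}
Let $h_1,\dots,h_J\in X_N$ have nonzero coefficients at $k=(1,1)$, let
$r_1,\dots,r_J\ge0$ and let $0<\eps<1$. Then there is $F\in\mathcal F_\Sigma$
with the following properties:
\begin{enumerate}[label=\arabic*)]
\item For every $j$ there is $\tilde h_j$ with $\|\tilde h_j-h_j\|\le\eps$ and
$F(\tilde h_j)\le r_j+\eps$.
\item If $F(f)+\eps\|f\|^2\le1/\eps$, then there are $j$ and $T\in\G$ with
\[
\|\Pi_Nf-Th_j\|\le\eps\qquad\text{and}\qquad F(f)\ge r_j-\eps .
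\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:wells}.
\end{proof}

The idea is to force the image to contain eleven stripe patterns of high
frequency and negligible $L_2$-norm. Their resonances with the low frequencies
give access to each coefficient $\hat f_k$ with $|k|^2\le N$ separately. With
these wells we can describe the closure.

\begin{theorem}\label{thm:closure}
For $\Reg:L_2(\Omega)\to[0,\infty]$ with $\Reg\not\equiv\infty$, the following
are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Reg$ is invariant and weakly sequentially lower semicontinuous;
\item $\Reg$ is the Mosco limit of a sequence $(F_n)_n\subset\mathcal F_\Sigma$.
\end{enumerate}
In this case the sequence can be chosen such that
\begin{equation}\label{eq:lower}
F_n(f)\ge-\tfrac1n\big(1+\|f\|^2\big)\qquad\text{for all }f\in L_2(\Omega).
\end{equation}
\end{theorem}
\begin{proof}
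Assume (ii). The maps $f\mapsto Tf+c$ preserve weak and strong convergence, so
$\Reg$ is invariant. Let $u_j\rightharpoonup u$ with $\Reg(u_j)<\infty$. By
(M2) there are increasing indices $n_j$ and functions $f_{n_j}$ with
$\|f_{n_j}-u_j\|\le1/j$ and $F_{n_j}(f_{n_j})\le\Reg(u_j)+1/j$. Setting $f_n=u$
for the other indices, we get $\Reg(u)\le\liminf_j\Reg(u_j)$ from (M1).

Assume (i). Let $(u_j,r_j)_j$ be a dense sequence in the nonempty set
\[
\{(u,r)\in L_2(\Omega)\times\R:\ \M[u]=0,\ \Reg(u)\le r\}.
\]
For $n\ge2$ we choose $N_n\ge n$ and $h_1,\dots,h_n\in X_{N_n}$, with nonzero
coefficients at $(1,1)$, such that $\|h_j-u_j\|\le1/n$. Let $F_n$ be given by
Proposition \ref{prop:wells} with $\eps=1/n$. Property 2) and $r_j\ge0$ imply
\eqref{eq:lower}.

To prove (M1), let $f_n\rightharpoonup f$ and pass to a subsequence along which
$F_n(f_n)$ tends to its lower limit $\ell$. We may assume $\ell<\infty$. Since
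$(f_n)_n$ is bounded, property 2) applies for large $n$ and gives $j_n$ and
$T_n$ with
\[
\|\Pi_{N_n}f_n-T_nu_{j_n}\|\le\tfrac2n,\qquad
F_n(f_n)\ge r_{j_n}-\tfrac1n .
\]
Thus $T_nu_{j_n}\rightharpoonup f-\M[f]$, and (i) yields
$\Reg(f)\le\liminf_n\Reg(u_{j_n})\le\liminf_nr_{j_n}\le\ell$.

By property 1), every $u_j$ is the strong limit of a sequence along which
$\limsup_nF_n\le r_j$. Density and a diagonal argument give (M2) when
$\M[f]=0$. The general case follows by adding a constant.
\end{proof}

The sequence $(F_n)_n$ does not depend on the operator or on the data. It
reproduces the reconstructions of $\Reg$ for all linear inverse problems at
once.

\begin{corollary}\label{cor:min}
Let $\Reg$ and $(F_n)_n$ be as in Theorem \ref{thm:closure}, with
\eqref{eq:lower}. Fix $\A$, $g$ and $\alpha>0$, and let $f_n$ minimize
\eqref{eq:tik} with $F_n$ in place of $\Reg$. Then every subsequence of
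$(f_n)_n$ has a further subsequence which converges strongly to a minimizer of
\eqref{eq:tik}.
\end{corollary}
\begin{proof}
The $f_n$ exist by \cite[Theorem 2.2]{HRS}. By (M2), the upper limit of the
minimal values is at most the infimum of \eqref{eq:tik}. Hence $(f_n)_n$ is
bounded by \eqref{eq:lower}. Along a subsequence with weak limit $f$, each of
the three terms satisfies a lower limit inequality. So $f$ is a minimizer and
each term converges. In particular $\|f_n\|\to\|f\|$.
\end{proof}

No special shape of the penalties is needed if negative weights are admitted. At
$\tau=1$, the successive $\tau$-derivatives of
$\log\frac{1+\tau s}{1+s}\in C([0,\infty])$ are nonzero multiples of the powers
of $s/(1+s)$. By the Weierstrass theorem, these logarithms and the constants
therefore span a dense subspace of $C([0,\infty])$. Consequently every $\Reg$
as in (i) is also a Mosco limit of sums of Perona--Malik terms
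\[
c+\sum_{i=1}^K\gamma_i\int_\Omega
\log\Big(1+\frac{|\nabla_{\sigma_i}f|^2}{\lambda_i^2}\Big),
\qquad c,\gamma_i\in\R,\quad\sigma_i\in\Sigma .
\]

On the other hand, negative diffusivities cannot be avoided in Theorem
\ref{thm:closure}. If all $\varphi_i\ge0$, then $F_n(tf)\le F_n(f)$ for
$0\le t\le1$, and every Mosco limit inherits this inequality. Such a
regularizer never prefers an image to a copy of lower contrast. The data,
however, can fix the contrast, and we exploit this in the next section.

\section{Construction of a convex NID regularizer for prescribed images}
\label{sec:convex}

We now fix $0<\eta<1$. Let $\mathcal C_\eta$ be the set of NID regularizers with
arbitrary widths, with $p_i(0)=0$ and with diffusion functions of the form
\begin{equation}\label{eq:phi}
\varphi_i(s)=1\pm\eta\,e^{-s/\lambda_i^2},\qquad\lambda_i>0 .
\end{equation}
Both $\varphi_i(s)$ and $\varphi_i(s)+2s\varphi_i'(s)$ lie in
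$[1-\eta,1+\eta]$. Hence there is no backward diffusion, and every
$\Reg\in\mathcal C_\eta$ is convex. Its gradient in $L_2(\Omega)$ is given by
\[
\langle\Reg'(f),w\rangle=2\sum_i\gamma_i\int_\Omega
\varphi_i\big(|\nabla_{\sigma_i}f|^2\big)\,
\nabla_{\sigma_i}f\cdot\nabla_{\sigma_i}w .
\]

For images $f_1,\dots,f_J\in L_2(\Omega)$, let $a_j,b_j,c_j$ be the
coefficients of $f_j$ at $k=(1,0),(0,1),(1,1)$. We call the family
\textit{nondegenerate} if
\begin{equation}\label{eq:nondeg}
a_jb_jc_j(a_j^2-b_j^2)\ne0\ \text{ for all }j,\qquad
a_j^2+b_j^2\ne a_l^2+b_l^2\ \text{ for }j\ne l .
\end{equation}
This condition is open and dense in $L_2(\Omega)^J$, and we assume it for the
rest of the section. We further put
\[
\mathcal K=\{k:\ k_1,k_2\ge1,\ k_1\ne k_2\},\qquad
\Nul=\overline{\operatorname{span}}\{e_k:k\in\mathcal K\},
\]
and write $\Pi_\Nul$ for the orthogonal projection onto $\Nul$.

At large widths, the gradient of $f_j$ is dominated by that of
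$u_j=a_j\cos x+b_j\cos y$, and the first correction comes from $c_jv$ with
$v=\cos x\cos y$. The corresponding terms of $\langle\Reg'(f_j),w\rangle$
involve the entire functions
\begin{align*}
L_j^0w\,(z)&=\M\Big[e^{-z|\nabla u_j|^2}\,\nabla u_j\cdot\nabla w\Big],\\
L_j^1w\,(z)&=\M\Big[e^{-z|\nabla u_j|^2}\big(\nabla v\cdot\nabla w
-2z(\nabla u_j\cdot\nabla v)(\nabla u_j\cdot\nabla w)\big)\Big].
\end{align*}

\begin{lemma}\label{lem:indep}
For every even $N$, the functions
\[
L_j^1e_k\quad(|k|^2=N),\qquad L_j^0e_k\quad(|k|^2=N+1),\qquad
k\in\mathcal K,\quad1\le j\le J,
\]
form a linearly independent family.
\end{lemma}
\begin{proof}
See Appendix \ref{app:indep}.
\end{proof}

The next proposition shows that convexity does not restrict the gradients along
$\Nul$. The reason is a difference of orders as $\zeta\to0$. The constant $1$ in
\eqref{eq:phi}, which ensures convexity, acts on $e_k$ with strength
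$\zeta^{2|k|^2}$. The nonlinear part couples $e_k$ to the lowest frequencies and
acts with the larger strength $\zeta^{|k|^2+1}$ or $\zeta^{|k|^2+2}$.

\begin{proposition}\label{prop:dense}
The set of all $\big(\Pi_\Nul\Reg'(f_1),\dots,\Pi_\Nul\Reg'(f_J)\big)$ with
$\Reg\in\mathcal C_\eta$ is dense in $\Nul^J$.
\end{proposition}
\begin{proof}
The set is a convex cone. If it is not dense, the separation theorem gives
$(w_1,\dots,w_J)\in\Nul^J\setminus\{0\}$ with
\begin{equation}\label{eq:sep}
\sum_j\langle\Reg'(f_j),w_j\rangle\ge0\qquad
\text{for all }\Reg\in\mathcal C_\eta .
\end{equation}
Let $w_j^n$ be the part of $w_j$ with frequencies $|k|^2=n$, and let $N$ be the
smallest $n$ for which some $w_j^n\ne0$. By the definition of $\mathcal K$, we
have $N\ge5$. With $\zeta$ as in \eqref{eq:zeta}, we can write
$\nabla_\sigma f_j=\zeta\nabla U_j$ and $\nabla_\sigma w_j=\zeta^N\nabla W_j$,
where
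\[
U_j=u_j+\zeta c_jv+O(\zeta^2),\qquad
W_j=w_j^N+\zeta w_j^{N+1}+O(\zeta^2)
\]
in $C^1(\overline\Omega)$ as $\zeta\to0$. Fix $z>0$ and apply \eqref{eq:sep} to
a single term with $\lambda^2=\zeta^2/z$. The two signs in \eqref{eq:phi} give
\[
\eta\,\Big|\sum_j\M\big[e^{-z|\nabla U_j|^2}\nabla U_j\cdot\nabla W_j\big]\Big|
\le\sum_j\M[\nabla U_j\cdot\nabla W_j].
\]
The $\nabla e_k$ are orthogonal, so only frequencies with $|k|^2\ge N$
contribute to the right hand side, each with the factor $\zeta^{2|k|^2-N-1}$.
This side is therefore $O(\zeta^{N-1})$. Consequently the terms of order $0$ and
$1$ in $\zeta$ on the left vanish:
\[
\sum_jL_j^0w_j^N=0,\qquad
\sum_j\big(c_jL_j^1w_j^N+L_j^0w_j^{N+1}\big)=0 .
\]
These identities hold for all $z>0$, hence for all $z$. If $N$ is odd, the
first one contradicts Lemma \ref{lem:indep} for $N-1$. If $N$ is even, the
second one contradicts Lemma \ref{lem:indep} for $N$, since $c_j\ne0$.
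\end{proof}

As in \cite{HRS}, we associate with $\Reg$ the functional
$\P=\Reg+\frac12\|\cdot\|^2$. The minimizer of $\P$ subject to $\A f=g$ is
called the $\P$-minimizing solution. For $\Reg\in\mathcal C_\eta$ and $g$ in the
range of $\A$, it exists and is unique by strong convexity.

\begin{theorem}\label{thm:convex}
Let $f_1,\dots,f_J\in L_2(\Omega)$ be nondegenerate, let $0<\eta<1$ and let
$\eps>0$. Then there is $\Reg\in\mathcal C_\eta$ such that, for every bounded
linear operator $\A$ with $\ker\A\subset\Nul$ and every $j$, the following
statements hold:
\begin{enumerate}[label=\arabic*)]
\item The $\P$-minimizing solution $f_*$ of $\A f=\A f_j$ satisfies
$\|f_*-f_j\|\le\eps$.
\item If $\|g-\A f_j\|_{\Y}\le\delta$ and $\alpha>0$, the unique minimizer $f$
of $\frac12\|\A f-g\|_{\Y}^2+\alpha\P(f)$ satisfies
\[
\|f-f_j\|\le\eps+\frac{\delta}{2\sqrt\alpha}+C\sqrt\alpha ,
\]
where $C$ does not depend on $g$, $\delta$ and $\alpha$.
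\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:dense}, we can choose $\Reg$ such that
$\xi_j=\P'(f_j)=\Reg'(f_j)+f_j$ satisfies $\|\Pi_\Nul\xi_j\|\le\eps/2$ for all
$j$. Since $\Reg$ is convex,
\begin{equation}\label{eq:mono}
\langle\P'(f_j+d),d\rangle\ge\|d\|^2+\langle\xi_j,d\rangle
\qquad\text{for all }d\in L_2(\Omega).
\end{equation}
\begin{enumerate}[label=\arabic*)]
\item For $d=f_*-f_j\in\ker\A\subset\Nul$, the left hand side of
\eqref{eq:mono} vanishes. Hence $\|d\|^2\le\frac\eps2\|d\|$.
\item The closure of the range of $\A^*$ contains $\Nul^\perp$. So there is
$\omega_j\in\Y$ with $\|\xi_j-\A^*\omega_j\|\le\eps$. This is an approximate
source condition, and we argue in the usual way, cf.\ \cite{BO}. Testing the
optimality condition with $d=f-f_j$ and using \eqref{eq:mono}, we get
\begin{align*}
\alpha\|d\|^2&\le\alpha\eps\|d\|
+\langle g-\A f_j-\alpha\omega_j,\A d\rangle_{\Y}-\|\A d\|_{\Y}^2\\
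&\le\alpha\eps\|d\|+\tfrac14\big(\delta+\alpha\|\omega_j\|_{\Y}\big)^2 .
\end{align*}
The estimate follows with $C=\frac12\max_j\|\omega_j\|_{\Y}$.\qedhere
\end{enumerate}
\end{proof}

\section{Application to computerized tomography}\label{sec:ct}

\subsection{The Radon transform with finitely many directions}

For a finite set $\Theta$ of directions, let $\A_\Theta f$ consist of the
integrals of $f$ over all chords of $\Omega$ with direction in $\Theta$. This is
a bounded operator from $L_2(\Omega)$ to $L_2(\R)^{|\Theta|}$. Its null space
contains $\big(\prod_{\vartheta\in\Theta}\partial_\vartheta\big)\chi$ for every
$\chi\in C_c^\infty(\Omega)$ and is thus infinite dimensional. We write $\A_2$
for the horizontal and vertical directions, and $\A_4$ when the two diagonal
directions are added.

\subsection{Reconstruction from four projections}

\begin{corollary}\label{cor:ct}
The conclusions of Theorem \ref{thm:convex} hold for $\A_4$.
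\end{corollary}
\begin{proof}
An element of $\ker\A_4$ is orthogonal to all bounded functions of $x$, of $y$,
of $x+y$ and of $x-y$. Since
$2e_{(n,n)}=\cos n(x+y)+\cos n(x-y)$, it is orthogonal to $e_{(n,0)}$,
$e_{(0,n)}$ and $e_{(n,n)}$ for all $n\ge0$. Hence it lies in $\Nul$.
\end{proof}

For a single image, the condition \eqref{eq:nondeg} on the three lowest
coefficients is optimal. Moreover, the two diagonal directions cannot both be
dropped.

\begin{proposition}
Let $f_0=a\cos x+b\cos y+c\cos x\cos y$.
\begin{enumerate}[label=\arabic*)]
\item If $abc(a^2-b^2)=0$, there is an image $f$ with the same three lowest
coefficients as $f_0$ such that, for every convex NID regularizer, the
$\P$-minimizing solution for the data $\A_4f$ has distance at least $1$ from $f$.
\item For all $a,b,c$ and every convex NID regularizer, the $\P$-minimizing
solution for the data $\A_2f_0$ has distance at least $\pi|c|/2$ from $f_0$.
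\end{enumerate}
\end{proposition}
\begin{proof}
Let $\A\in\{\A_2,\A_4\}$, so that $\G$ preserves $\ker\A$. Suppose that $f=u+w$
with $Tu=u$, $Tw=-w$ and $w\in\ker\A$ for some $T\in\G$. Then $T$ preserves
$f+\ker\A$. By uniqueness, the $\P$-minimizing solution $f_*$ is fixed by $T$.
Hence $f_*-u$ is orthogonal to $w$, and $\|f_*-f\|\ge\|w\|$.

For 2) we take $w=c\cos x\cos y$ and $Tf=-f(\pi-x,\pi-y)$. For 1) we take
$u=f_0$. According to whether $a=0$, $b=0$, $c=0$, $a=b$ or $a=-b$, this
function is fixed by
\[
Tf=-f(x,\pi-y),\ \ -f(\pi-x,y),\ \ -f(\pi-x,\pi-y),\ \ f(y,x),\ \ f(\pi-y,\pi-x).
\]
We choose a nonzero $w_0\in\ker\A_4$ whose support is disjoint from that of
$Tw_0$, and let $w$ be the normalization of $w_0-Tw_0$.
\end{proof}

With diffusion functions of either sign, one can also treat infinite classes of
objects. Gardner and McMullen \cite{GM} proved that there is a set $\Theta$ of
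four directions whose projections distinguish all planar convex bodies. Let $D$
be the closed disc of radius $1$ concentric with $\Omega$.

\begin{corollary}
For this set $\Theta$ there is a sequence $(F_n)_n\subset\mathcal F_\Sigma$ with
the following property. If $E\subset D$ is a convex body and $f_{n,\alpha}$
minimizes \eqref{eq:tik} with $\A=\A_\Theta$, $g=\A_\Theta1_E$ and $\Reg=F_n$,
then
\[
\lim_{\alpha\to0}\ \limsup_{n\to\infty}\ \|f_{n,\alpha}-1_E\|=0 .
\]
\end{corollary}
\begin{proof}
Let $\mathcal M$ consist of all $\pm1_{E'}+c$ with $E'\subset D$ compact and
convex and $c\in\R$. By Blaschke's selection theorem, every bounded sequence in
$\mathcal M$ has a subsequence converging strongly in $\mathcal M$. So Theorem
\ref{thm:closure} applies to the functional which is $0$ on $\mathcal M$ and
$\infty$ elsewhere. The only element of $\mathcal M$ with data $g$ is $1_E$.
Indeed, the chords missing $D$ give $c=0$, the total mass gives the sign, and
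\cite{GM} gives $E'=E$. Any minimizers $f_\alpha$ of the limit problems satisfy
$\|f_\alpha\|\le\|1_E\|$ and $\A_\Theta f_\alpha\to g$ as $\alpha\to0$. Hence
$f_\alpha\to1_E$, and Corollary \ref{cor:min} completes the proof.
\end{proof}

\subsection{Discussion}

The form \eqref{eq:nid} does not by itself limit the prior to information on
edge magnitudes. By Corollary \ref{cor:ct}, the weights, widths and thresholds
of a convex NID regularizer can store a whole nondegenerate set of phantoms,
including the positions of details which the data do not see. When the
parameters are tuned freely on known images, accurate reconstruction of these
same images is therefore no evidence of accuracy on others. Our results say
nothing about a small fixed $K$, as used in practice. We leave open how fast $K$
must grow with the accuracy, and what the Mosco closure is for bounded $K$ or for
positive diffusion functions.

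\appendix

\section{Proof of Proposition \ref{prop:wells}}\label{app:wells}

\paragraph{The stripes.}
Put $d_*=4N+4J+4$. We use frequencies $\sqrt N<n_1<\dots<n_{11}$ with
\[
n_2=n_1+1,\qquad n_4=n_1+n_3,\qquad n_6=n_5+1,\qquad n_8=n_5+n_7 .
\]
The seven free frequencies $n_1,n_3,n_5,n_7,n_9,n_{10},n_{11}$ are powers of
two. We choose each so large compared with the previous ones that
\begin{quote}
(NR)\quad no nonzero polynomial of degree at most $2$ with integer coefficients
of modulus at most $10d_*N$ vanishes at the seven free frequencies.
\end{quote}
Taking $n_1$ large, we also have $\|\tilde h_j-h_j\|\le\eps$ for
\[
\tilde h_j=h_j+\sum_{i\in\{1,2,3,4,10,11\}}\frac{\cos n_ix}{n_i}
+\sum_{i=5}^8\frac{\cos n_iy}{n_i}+\sqrt j\,\frac{\cos n_9x}{n_9}.
\]

\paragraph{The space $\V$.}
Fix $\sigma_0<\sigma_1<\sigma_2$ in $\Sigma$ and let
$s_0=\max_j\|\nabla_{\sigma_0}\tilde h_j\|_\infty^2$. Let $Z_0$ be the set of
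formal series $f=\sum_{k\ne0}\hat f_ke_k$ with
\[
\M\big[|\nabla_{\sigma_0}f|^2\big]
=\sum_{k\ne0}|k|^2e^{-\sigma_0^2|k|^2}\,\M[e_k^2]\,\hat f_k^2\le s_0+2 .
\]
With coefficientwise convergence, $Z_0$ is a compact metrizable space containing
the $\tilde h_j$. On $Z_0$ we have $|k||\hat f_k|\le Ce^{\sigma_0^2|k|^2/2}$.
Hence, for $m\ge1$ and $\sigma>\sigma_0$, the expansion
\begin{equation}\label{eq:series}
\M\big[|\nabla_\sigma f|^{2m}\big]=\sum_{E\ge0}\zeta^EQ_{m,E}(f)
\end{equation}
converges absolutely in $C(Z_0)$. Here the polynomial $Q_{m,E}$ collects those
monomials $\hat f_{k^1}\cdots\hat f_{k^{2m}}$ of $\M[|\nabla f|^{2m}]$ whose
\textit{weight} $|k^1|^2+\dots+|k^{2m}|^2$ equals $E$.

Let $\V\subset C(Z_0)$ be the closed linear span of the constants and of the
functions \eqref{eq:series} with $m\ge1$ and $\sigma\in[\sigma_1,\sigma_2]$. A
continuous linear form which annihilates $\V$ turns \eqref{eq:series} into a
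power series vanishing on an interval. It therefore annihilates every $Q_{m,E}$,
and the Hahn--Banach theorem gives $Q_{m,E}\in\V$.

We now define $P_1,\dots,P_6\in\V$ and $Z_1,\dots,Z_6$ as in Lemma
\ref{lem:chain}. A function on a subset of $Z_0$ is called \textit{available} if
it is the restriction of an element of $\V$. It suffices to give each $P_i$ as
a nonnegative available function on $Z_{i-1}$. All $P_i$ will vanish at the
$\tilde h_j$.

\begin{enumerate}[label=\arabic*)]
\item Let $P_1$ be the sum of $|k|^2e^{-\sigma_1^2|k|^2}\M[e_k^2]\hat f_k^2$
over all $k$ with $|k|^2>N$ and $|k|\notin\{n_1,\dots,n_{11}\}$. It is
available, being \eqref{eq:series} for $m=1$ and $\sigma=\sigma_1$ with finitely
many terms removed. On $Z_1$ we have
\[
f=h+g_1+\dots+g_{11},
\]
where $h=\Pi_Nf$ and $g_i$ contains only frequencies with $|k|=n_i$.

Let $2m\le d_*$. A monomial of $\M[|\nabla f|^{2m}]$ of degree $d_i$ in $g_i$
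has weight $E=E_0+\sum_id_in_i^2$, where $E_0\le d_*N$ is the weight of its
factors from $h$. As polynomials in the free frequencies,
$1,n_1^2,\dots,n_{11}^2$ are linearly independent. By (NR), $E$ thus determines
$E_0$ and all $d_i$. We conclude:
\begin{quote}
($*$)\quad for $2m\le d_*$, the part of $\M[|\nabla f|^{2m}]$ with prescribed
$E_0,d_1,\dots,d_{11}$ is available on $Z_1$.
\end{quote}

\item Reduction modulo $4$ shows that a power of $4$ is a sum of two squares
only in the trivial way. Hence, for $i=10,11$,
\[
g_i=\frac{\alpha_i\cos n_ix+\beta_i\cos n_iy}{n_i}.
\]
Write $s=\alpha_{11}^2+\beta_{11}^2$ and $t=\alpha_{11}^2-\beta_{11}^2$, and
define $s',t'$ likewise for $i=10$. By ($*$), the following are available:
\begin{gather*}
16\,\M[|\nabla g_{11}|^4]=5s^2+t^2,\qquad
16\,\M[|\nabla g_{10}|^4]=5s'^2+t'^2,\\
\M\big[2|\nabla g_{11}|^2|\nabla g_{10}|^2
+4(\nabla g_{11}\cdot\nabla g_{10})^2\big]=ss'+\tfrac12tt' .
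\end{gather*}
Adding the first two and subtracting eight times the third gives
\[
P_2=5(s-s')^2+(t-t')^2+2(ss'-tt').
\]
This is nonnegative because $|t|\le s$ and $|t'|\le s'$. On $Z_2$ we have
$|t|=s$, that is, $\alpha_{11}\beta_{11}=0$.

\item On $Z_2$ we have $\M[|\nabla g_{11}|^2]=s/2$ and
$\M[|\nabla g_{11}|^4]=3s^2/8$. So $P_3=(s-1)^2$ is available. The set $Z_3$
consists of the part where $g_{11}=\pm\cos(n_{11}x)/n_{11}$ and of its image
under the exchange of $x$ and $y$. All elements of $\V$ are invariant under this
exchange, so we only consider the first part from now on.

\item For $i\le9$, the part of $\M[|\nabla f|^4]$ with $d_{11}=d_i=2$ is
\[
\M\big[\sin^2(n_{11}x)\big(6(\partial_xg_i)^2+2(\partial_yg_i)^2\big)\big]
=3\M[(\partial_xg_i)^2]+\M[(\partial_yg_i)^2],
\]
since $n_i<n_{11}$. As $\M[|\nabla g_i|^2]$ is also available, so is
\[
P_4=\sum_{i\in\{1,2,3,4,9\}}\M[(\partial_yg_i)^2]
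+\sum_{i=5}^8\M[(\partial_xg_i)^2].
\]
On $Z_4$ there are real numbers $\xi_i$ such that $g_i=\xi_i\cos(n_ix)/n_i$ for
$i=1,2,3,4,9$ and $g_i=\xi_i\cos(n_iy)/n_i$ for $i=5,\dots,8$.

\item On $Z_4$, $\M[|\nabla g_i|^{2m}]$ is a positive multiple of $\xi_i^{2m}$.
We may therefore take
\[
P_5=\sum_{i=1}^8(\xi_i^2-1)^2+\prod_{j=1}^J(\xi_9^2-j)^2 .
\]
On $Z_5$ we have $\xi_1,\dots,\xi_8\in\{\pm1\}$, and $j:=\xi_9^2$ lies in
$\{1,\dots,J\}$. By interpolation, every function of $j$ is available on $Z_5$.
We introduce the signs
\[
\tau_0=\xi_1\xi_3\xi_4,\qquad\tau_0'=\xi_5\xi_7\xi_8,\qquad
\tau^k=(\xi_1\xi_2)^{k_1}(\xi_5\xi_6)^{k_2}.
\]

\item Let $|k|^2\le N$, $k_1\ge1$ and $0\le q<J$. We apply ($*$) with
$2m=2k_1+2k_2+2q+4$ and
\begin{gather*}
E_0=|k|^2,\qquad d_1=k_1+1,\qquad d_2=k_1,\qquad d_3=d_4=1,\\
d_5=d_6=k_2,\qquad d_9=2q,
\end{gather*}
all other $d_i$ being zero. This part is linear in $h$. The stripes depending on
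$x$ have odd total degree, so in
$\big((\partial_xf)^2+(\partial_yf)^2\big)^m$ the function $h$ must enter
through $\partial_xh$. On $Z_5$ the part is thus a nonzero constant times
\[
\tau_0\tau^kj^q\sum_{|l|=|k|}l_1\hat h_l\,X(l_1)\,Y(l_2),
\]
where
\begin{align*}
X(l_1)&=\M\big[\sin(l_1x)\sin^{k_1+1}(n_1x)\sin^{k_1}(n_2x)\\
&\qquad\qquad\times\sin(n_3x)\sin(n_4x)\sin^{2q}(n_9x)\big],\\
Y(l_2)&=\M\big[\cos(l_2y)\sin^{k_2}(n_5y)\sin^{k_2}(n_6y)\big].
\end{align*}
The integrands are even, so the means may be taken over a full period. Expanding
into exponentials and using (NR), we may treat $x,n_1x,n_3x,n_9x$ as independent
uniformly distributed angles, and likewise $y,n_5y$. Averaging over $n_3x$ and
$n_9x$ leaves a constant $C_q>0$ and
\begin{align*}
X(l_1)&=C_q\operatorname*{mean}_{x,\phi}\big[\sin(l_1x)\sin^{k_1}(\phi+x)
\sin^{k_1+1}\phi\,\cos\phi\big],\\
Y(l_2)&=\operatorname*{mean}_{y,\phi}\big[\cos(l_2y)\sin^{k_2}(\phi+y)
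\sin^{k_2}\phi\big].
\end{align*}
These vanish for $l_1>k_1$ and for $l_2>k_2$, respectively. For $l=k$, only the
highest harmonics of $\sin^{k_1}(\phi+x)$ and $\sin^{k_2}(\phi+y)$ contribute,
and the binomial formula gives
\[
X(k_1)=C_q\,k_14^{-k_1-1}\ne0,\qquad Y(k_2)=4^{-k_2}\ne0 .
\]
Every $l\ne k$ with $|l|=|k|$ has $l_1>k_1$ or $l_2>k_2$. Hence
$\tau_0\tau^kj^q\hat h_k$ is available. For $k_2\ge1$, we exchange the roles of
$g_1,\dots,g_4$ and $g_5,\dots,g_8$ and keep the even degree $d_9=2q$. The same
computation shows that $\tau_0'\tau^kj^q\hat h_k$ is available. In both cases,
interpolation allows us to replace $j^q$ by any function of $j$.

Finally, $\M[|\nabla h|^2]$ is available by ($*$). Denoting the coefficients of
$h_j$ by $\hat h_{j,k}$, we find that
\[
P_6=\sum_{0<|k|^2\le N}\M[e_k^2]\Big(
k_1^2\big(\hat h_k-\tau_0\tau^k\hat h_{j,k}\big)^2
+k_2^2\big(\hat h_k-\tau_0'\tau^k\hat h_{j,k}\big)^2\Big)
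\]
is available on $Z_5$. On $Z_6$, the term $k=(1,1)$ forces $\tau_0=\tau_0'$. The
map $e_k\mapsto\tau_0\tau^ke_k$ is composed of a sign and of reflections
$x\mapsto\pi-x$, $y\mapsto\pi-y$, so it belongs to $\G$.
\end{enumerate}

We have shown that every $f\in Z_6$ carries an index $j$ with
$\Pi_Nf\in\G h_j$, that $\tilde h_j\in Z_6$ carries the index $j$, and that some
$P\in\V$ takes the value $r_j$ at all points of $Z_6$ with index $j$.

\paragraph{The regularizer.}
For $f\in Z_0$, let $\theta(f)$ be the minimum of $2/\eps$ and of all numbers
$r_j-\eps/2$ such that $\|\Pi_Nf-Th_j\|<\eps$ for some $T\in\G$. Then $\theta$
is upper semicontinuous and $P>\theta$ on $Z_6$. Let $\tilde P$ be given by
Lemma \ref{lem:chain}. We approximate $\tilde P$ within $\eps/2$ on $Z_0$ by a
finite linear combination $F^0$ of constants and functions \eqref{eq:series}
with $\sigma\in[\sigma_1,\sigma_2]$.

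The penalties in $F^0$ are polynomials, and $|\nabla_\sigma f|$ is bounded
uniformly for $f\in Z_0$ and $\sigma\ge\sigma_1$. We can thus make the penalties
constant for large arguments without changing $F^0$ on $Z_0$. After adding
constants to them, we obtain $F^0\in\mathcal F_\Sigma$ with $|F^0|\le C_0$ on
$L_2(\Omega)$ for some $C_0$.

Put $\Lambda=C_0+1/\eps$, and let $s_1$ be a bound for
$|\nabla_{\sigma_0}f|^2$ on the ball $\{\eps\|f\|^2\le\Lambda\}$. Choose a smooth
$p_0\ge0$ which vanishes on $[0,s_0]$, is constant for large arguments, and
satisfies $p_0(s)\ge s-s_0-1$ on $[0,s_1]$. We define
\[
F(f)=F^0(f)+\Lambda\,\M\big[p_0(|\nabla_{\sigma_0}f|^2)\big].
\]
Then $F(\tilde h_j)=F^0(\tilde h_j)\le r_j+\eps/2$, which proves 1).

Let $F(f)+\eps\|f\|^2\le1/\eps$. Then $\eps\|f\|^2\le\Lambda$ and
$\M[p_0(|\nabla_{\sigma_0}f|^2)]\le1$. This gives
$\M[|\nabla_{\sigma_0}f|^2]\le s_0+2$, so that $f^\circ=f-\M[f]$ lies in $Z_0$.
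Therefore
\[
\theta(f^\circ)<\tilde P(f^\circ)\le F(f)+\eps/2<2/\eps ,
\]
and 2) follows from the definition of $\theta$.\qed

\section{Proof of Lemma \ref{lem:indep}}\label{app:indep}

We use the modified Bessel functions $I_m,K_m$ and their standard properties
from \cite[Chapter 10]{NIST}. Independence statements of the following kind go
back to Siegel \cite{Siegel}. We give a direct proof of the version we need.

\begin{lemma}\label{lem:bessel}
Let $\mu_j,\nu_j>0$ with $\mu_j\ne\nu_j$, and let the sums $\mu_j+\nu_j$ be
pairwise distinct. Then the $4J$ functions
\[
e^{-(\mu_j+\nu_j)z}I_m(\mu_jz)I_n(\nu_jz),\qquad m,n\in\{0,1\},\quad1\le j\le J,
\]
are linearly independent over the rational functions of $z$.
\end{lemma}
\begin{proof}
Suppose that there is a nontrivial relation. We may assume that its coefficients
are polynomials in $1/z$. Among the indices $j$ which occur in it, take the one
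with the largest sum $\mu_j+\nu_j$. We write $\mu,\nu$ for its parameters and
$R_{mn}$ for its coefficients.

There are formal power series $S_m(t)$ in $1/t$ such that, as $t\to+\infty$,
\[
I_m(t)\sim\frac{e^t}{\sqrt{2\pi t}}\,S_m(-t),\qquad
K_m(t)\sim\sqrt{\frac{\pi}{2t}}\,e^{-t}S_m(t).
\]
For $z=-t\to-\infty$, the terms of the other indices are exponentially smaller
than $e^{2(\mu+\nu)t}$. Since $I_m(-t)=(-1)^mI_m(t)$, we obtain the formal
identity
\[
\sum_{m,n}(-1)^{m+n}R_{mn}(-t)\,S_m(-\mu t)\,S_n(-\nu t)=0 .
\]
Replacing $t$ by $-t$ in it shows that the asymptotic series of
\[
H(t)=e^{(\mu+\nu)t}\sum_{m,n}(-1)^{m+n}R_{mn}(t)\,K_m(\mu t)\,K_n(\nu t)
\]
vanishes. For $m\in\{0,1\}$ we have
\[
e^{\mu t}K_m(\mu t)=\int_0^\infty e^{-ts}\,\frac{\beta_{m,\mu}(s)}{\sqrt s}\rmd s,
\qquad\beta_{m,\mu}(s)=\frac{(1+s/\mu)^m}{\sqrt{s+2\mu}} .
\]
The product of two such functions is the Laplace transform of
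\[
s\mapsto\int_0^1\frac{\beta_{m,\mu}(s\tau)\,\beta_{n,\nu}(s(1-\tau))}
{\sqrt{\tau(1-\tau)}}\rmd\tau ,
\]
which is analytic in a neighbourhood of $[0,\infty)$ and grows at most
polynomially. Multiplication by $1/t$ corresponds to integration from $0$. So
$H$ is the Laplace transform of a function with the same two properties. By
Watson's lemma, the Taylor series of this function at $0$ vanishes, and hence
$H\equiv0$.

Next, $K_m(t)-(-1)^{m+1}I_m(t)\log t$ is meromorphic in the plane. Thus $H$ is a
quadratic polynomial in $\log t$ with meromorphic coefficients. By continuation
around $0$, all three coefficients vanish. The leading one gives
\begin{equation}\label{eq:single}
I_0(\mu z)\Phi_0(z)+I_1(\mu z)\Phi_1(z)=0,\qquad
\Phi_m=R_{m0}I_0(\nu z)+R_{m1}I_1(\nu z).
\end{equation}

By symmetry we may assume $\mu>\nu$. After multiplication by a power of $z$, the
$R_{mn}$ are polynomials and
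$|\Phi_1(z)|\le C(1+|z|)^Ce^{\nu|\operatorname{Re}z|}$. The function
$I_0(\mu z)$ has $2\mu r/\pi+O(1)$ zeros in $|z|\le r$, and $I_1(\mu z)$
vanishes at none of them. By \eqref{eq:single}, they are zeros of $\Phi_1$. If
$\Phi_1\not\equiv0$, Jensen's formula gives
$2\mu r/\pi\le2\nu r/\pi+O(\log r)$, which is impossible. Hence
$\Phi_1=\Phi_0=0$. Evaluating at the zeros of $I_0(\nu z)$ gives $R_{m1}=0$, and
then $R_{m0}=0$. This contradicts the choice of the index.
\end{proof}

\paragraph{Reduction to the behaviour at $z=0$.}
Put $\mu_j=a_j^2/2$ and $\nu_j=b_j^2/2$. By \eqref{eq:nondeg}, Lemma
\ref{lem:bessel} applies. Omitting the index $j$, we have
$|\nabla u|^2=\mu+\nu-\mu\cos2x-\nu\cos2y$. Therefore
\[
\M\big[e^{-z|\nabla u|^2}e_{(2m,2n)}\big]=e^{-(\mu+\nu)z}I_m(\mu z)I_n(\nu z),
\]
while the corresponding mean vanishes for every $e_l$ with an odd component.

The recurrence of the Bessel functions expresses $I_m(\mu z)$ as a combination
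of $I_0(\mu z)$ and $I_1(\mu z)$ with rational coefficients. The coefficient
$\kappa_m(z)$ of $I_1(\mu z)$ is given by
\[
\kappa_0=0,\qquad\kappa_1=1,\qquad
\kappa_{m+1}=\kappa_{m-1}-\frac{2m}{\mu z}\kappa_m .
\]
Let $H_k$ arise from $L^0e_k$ if $|k|^2$ is odd, and from $L^1e_k$ if $|k|^2$ is
even, by expanding into the products above and replacing
$e^{-(\mu+\nu)z}I_m(\mu z)$ by $\kappa_m$. By Lemma \ref{lem:bessel}, a linear
relation between the functions of Lemma \ref{lem:indep} implies, for each $j$
separately, the corresponding relation between the $H_k$. It thus suffices to
show that the $H_k$ with $k\in\mathcal K$ and $|k|^2\in\{N,N+1\}$ are nonzero and
have pairwise distinct orders at $z=0$.

\paragraph{The leading terms.}
We abbreviate $I_n=I_n(\nu z)$ and write $\simeq$ for equality of the leading
terms at $z=0$. For $m\ge1$, the product $\kappa_mI_n$ has order exactly $1-m+n$.
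So the highest frequency in $x$ and the lowest frequency in $y$ dominate.
Moreover,
\begin{equation}\label{eq:lead}
\mu z\kappa_{m+1}\simeq-2m\kappa_m,\qquad\nu zI_{n-1}\simeq2nI_n
\qquad(m,n\ge1).
\end{equation}
The integrands are built from
\begin{align*}
\nabla u\cdot\nabla v&=a\sin^2x\cos y+b\cos x\sin^2y,\\
\nabla u\cdot\nabla e_k&=ak_1\sin x\sin k_1x\cos k_2y
+bk_2\cos k_1x\sin y\sin k_2y,
\end{align*}
and from $\nabla v\cdot\nabla e_k=B_1+B_2$, where
\[
B_1=k_1\sin x\sin k_1x\cos y\cos k_2y,\qquad
B_2=k_2\cos x\cos k_1x\sin y\sin k_2y .
\]
We distinguish four cases.
\begin{enumerate}[label=\arabic*)]
\item If $k=(2m+1,2n)$, then
$H_k=\frac12ak_1(\kappa_m-\kappa_{m+1})I_n$, which has order $n-m$.
\item If $k=(2m,2n+1)$, then $m\ge1$ and
$H_k=\frac12bk_2\kappa_m(I_n-I_{n+1})$, which has order $n-m+1$.
\item If $k=(2m,2n)$, then $m,n\ge1$. The part of the integrand with even
frequencies in both variables is $-2zab$ times
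\[
k_1\sin x\cos x\sin k_1x\,\sin^2y\cos k_2y
+k_2\sin^2x\cos k_1x\,\sin y\cos y\sin k_2y .
\]
The coefficient of $e_{(2m+2,2n-2)}$ in this expression is $(k_1-k_2)/16$. Hence
$H_k\simeq\frac18ab(k_2-k_1)z\kappa_{m+1}I_{n-1}$. Since $k_1\ne k_2$, this has
order $n-m$.
\item If $k=(2m+1,2n+1)$, the part of the integrand with even frequencies in
both variables is
\[
B_1+B_2-4\mu z\sin^2x\,B_1-4\nu z\sin^2y\,B_2 .
\]
By \eqref{eq:lead}, and up to terms of higher order, the four summands
contribute $\frac14\kappa_{m+1}I_n$ times
\[
-k_1,\qquad k_2,\qquad k_1(k_1+1),\qquad k_2(k_2-1).
\]
For $n=0$ the last summand is itself of higher order, in agreement with
$k_2-1=0$. Hence $H_k\simeq\frac14|k|^2\kappa_{m+1}I_n$, which has order $n-m$.
\end{enumerate}
In all cases, $H_k$ has order $\lceil(k_2-k_1)/2\rceil$.

\paragraph{The orders are distinct.}
Put $d=k_2-k_1$ and $s=k_1+k_2$, so that $2|k|^2=d^2+s^2$. For fixed $|k|^2$,
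the number $d$ has a fixed parity and determines $k$. So the orders are distinct
on each of the two circles.

Suppose that $k$ with $|k|^2=N$ and $k'$ with $|k'|^2=N+1$ have the same order.
Then $d$ is even and $d'=d-1$, which gives $s'^2-s^2=2d+1$. In particular
$s'\ne s$, so $|s'^2-s^2|\ge2s-1$. But $k_1,k_2\ge1$ implies $|d|\le s-2$ and
thus $|2d+1|\le2s-3$. This contradiction completes the proof.\qed

\end{document}
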